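# Neyman–Pearson classification under unknown label noise can require exponentially many samples in the number of classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Tian and Li (2026) showed that an exponential tilting density ratio model identifies an unknown label-noise matrix. Their empirical likelihood estimator is $\sqrt n$-consistent and gives asymptotic Neyman–Pearson error control for $K$ classes. We determine how the worst-case sample size behind these guarantees grows with $K$. Suppose that each observed label value is wrong with probability at most $\eta\le 1/10$ and occurs with probability at least $1/(4K^2)$. Ignoring the noise then gives accuracy $5\eta$ from polynomially many observations. We prove that accuracy $\varepsilon\le c\eta$, for an absolute constant $c$, can require $(c\eta/\varepsilon)^{K+1}$ observations. This holds with one uniformly distributed feature, known slopes and all the identifiability assumptions in force. Conversely, for log-concave features in $\mathbb R^d$ and arbitrary slopes, a constrained empirical likelihood estimator needs at most $d\{2\min(d,K)/\varepsilon\}^{CK}$ observations. For log-concave features, fixed $d$ and $\eta$, and small $\varepsilon$, the sample complexity is therefore $(1/\varepsilon)^{\Theta(K)}$, whereas it is polynomial when the noise matrix is known. Finally, for Gaussian classes with any fixed pairwise separation, in dimension of order $\log K/\log\log K$, accuracy $1/K$ can require a superpolynomial number of observations.

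## 1 Introduction

### 1.1 Error control with mislabeled training data

Neyman–Pearson multiclass classification (NPMC) minimizes a weighted sum of class-specific errors while keeping selected errors below prescribed levels (Tian and Feng, 2025). These errors refer to the true classes. When the training labels are corrupted, the data describe mixtures of the true classes instead.

A known, well-conditioned noise matrix can be inverted (Natarajan et al., 2013; Patrini et al., 2017), and Yao et al. (2023) use known noise rates to control the type I error for two classes. An unknown noise matrix is in general not identifiable (Scott et al., 2013; Bakshi and Maity, 2023).

### 1.2 Identifiability through the density ratio model

Zhang et al. (2026) remove the need to know the noise by assuming a density ratio model (DRM), in which the classes are exponential tilts of one unspecified distribution. They prove identifiability for every $K$. They also show that the maximum empirical likelihood estimator (MELE) is $\sqrt n$-consistent and that its plug-in classifier meets the error constraints asymptotically. For two classes, Duan et al. (2021) had characterized identifiability of the corresponding logistic model.

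These results hold at a fixed model as $n\to\infty$. They leave open whether there is a guarantee polynomial in $K$, as there is for known noise.

### 1.3 Challenges of a large number of classes

The closest earlier lower bounds concern unlabeled mixtures. Learning the parameters of a Gaussian mixture can take exponentially many samples in the number of components (Moitra and Valiant, 2010), and the minimax rates deteriorate as that number grows (Heinrich and Kahn, 2018; Wu and Yang, 2020). Superpolynomial bounds persist at constant separation (Regev and Vijayaraghavan, 2017; Qiao et al., 2022). For label noise, Diakonikolas et al. (2025) prove statistical query lower bounds for a known singular noise matrix. Their obstacle is computational, and their problem has polynomial sample complexity.

None of these results settles our question. We observe $K$ mixtures of the same $K$ components, and each mixture is almost pure. A lower bound must match all $K$ mixtures with a mixing matrix close to the identity. To be exponential at a fixed accuracy, it must also move one class by an amount that does not shrink with $K$. A rate in $n$ with constants depending on $K$ does not provide this. An upper bound, in turn, must allow slopes that are arbitrarily close together or arbitrarily large.

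### 1.4 Our contributions and overview

We first show that, in the worst case, the DRM improves on ignoring the noise by no more than a constant factor until $n$ is exponential in $K$ (Theorem 3.1). The two models in the proof have the same feature distribution and the same slopes. They differ only in their intercepts and noise matrices.

We then prove a quantitative identifiability theorem for log-concave classes and small noise. Its Hölder exponent has the optimal order $1/K$, and it needs no condition on the slopes (Theorem 4.1). It follows that, for log-concave features of fixed dimension and a fixed noise level, a constrained MELE attains the lower bound up to a constant factor in the exponent (Theorem 4.2).

Finally, we show that a fixed separation between Gaussian classes does not give a bound polynomial in $K$, $d$ and $1/\varepsilon$ (Theorem 5.1).

Section 2 states the problem. Sections 3 and 4 give the lower and upper bounds, Section 5 treats separated classes, and Section 6 concludes. All proofs are in the appendices.

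## 2 Problem setting

We observe $n$ independent copies of $(X,\widetilde Y)$, where $X\in\mathbb R^d$ and $\widetilde Y$ is a noisy version of a label $Y\in[K]=\{0,\dots,K-1\}$, with $K\ge2$. If a basis function is used, $X$ denotes its value. Let $P_k$ and $\widetilde P_l$ be the laws of $X$ given $Y=k$ and given $\widetilde Y=l$. Put
$$w_k=\mathbb P(Y=k),\quad \widetilde w_l=\mathbb P(\widetilde Y=l),\quad T_{lk}=\mathbb P(\widetilde Y=l\mid Y=k),\quad M_{lk}=\mathbb P(Y=k\mid\widetilde Y=l).$$
The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

**Assumption 2.1** (DRM with instance-independent noise). $\widetilde Y$ and $X$ are independent given $Y$, and
$$\pi_k(x):=\mathbb P(Y=k\mid X=x)=\frac{\exp(\gamma_k+\beta_k^\top x)}{\sum_j\exp(\gamma_j+\beta_j^\top x)}.$$

Thus each $\log(dP_k/dP_0)$ is affine, $\widetilde P_l=\sum_kM_{lk}P_k$, and the noisy posterior is $\widetilde\pi=T\pi$.

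**Assumption 2.2** (Small noise and no very rare label). For some $\eta\in(0,1/10]$ and all $l$, we have $M_{ll}\ge1-\eta$ and $\widetilde w_l\ge1/(4K^2)$.

We call a model *regular* if its slopes are distinct, the support of $X$ has nonempty interior, $T$ has positive entries, and $M^{-1}$ has positive diagonal and negative off-diagonal entries. A regular model satisfies the identifiability assumptions of Zhang et al. (2026), and its noise matrix is an interior point of their parameter space. Our lower bounds use regular models. Our upper bounds do not require regularity.

For a possibly randomized classifier $\phi$, let $R_k(\phi)=\mathbb P\{\phi(X)\ne k\mid Y=k\}$. The NPMC problem is
$$\text{minimize }\sum_k\rho_kR_k(\phi)\quad\text{subject to}\quad R_k(\phi)\le\alpha_k,\quad k\in\mathcal S,\tag{1}$$
where $\rho_k\ge0$ and $\sum_k\rho_k\le1$.

A classifier is *$\varepsilon$-accurate* if it violates each constraint by at most $\varepsilon$ and its objective exceeds the optimal value by at most $\varepsilon$. A procedure is $\varepsilon$-accurate under a model if its output is $\varepsilon$-accurate with probability at least $2/3$. Our upper bounds hold for every feasible instance of (1). Our lower bounds use only
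$$\text{minimize }R_1(\phi)\quad\text{subject to}\quad R_0(\phi)\le\alpha:=0.05.\tag{2}$$

The following standard bounds serve as benchmarks.

**Proposition 2.1** (Known noise and ignored noise). *Suppose Assumptions 2.1 and 2.2 hold.*

*(a) If $M$ is known, there is an $\varepsilon$-accurate procedure using $CK^Cd/\varepsilon^2$ observations.*

*(b) If $M$ is unknown, treating the noisy labels as correct gives a $5\eta$-accurate procedure using $CK^Cd/\eta^2$ observations.*

The proof is in Appendix A.

## 3 An exponential lower bound

### 3.1 How a change of noise can be hidden

Multiplying all class densities by the same function and renormalizing preserves the DRM. We look for label noise that imitates such a multiplication.

**Example 3.1** (A ladder of slopes). Let $z=e^{-hx}$ and $u_k=z^k$, so that the slopes are $0,-h,-2h,\dots$. Adding a little of each class to its predecessor gives $u_k+\kappa u_{k+1}=(1+\kappa z)u_k$. This is multiplication by a common function, except that the last class has no successor.

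To repair the last class, we let the lower half of the ladder borrow from above and the upper half borrow from below. The first operation multiplies by a polynomial in $z$, and the second by a polynomial in $1/z$. We construct two such polynomials that agree at $z=1$ to order about $K/2$. Their coefficients have bounded absolute sum, and their common derivative at $z=1$ stays away from zero. These three properties give, respectively, nearly identical data, small noise, and a change in $P_0$ that does not shrink with $K$.

### 3.2 Statistical limits

**Theorem 3.1** (Exponential sample size). *There is an absolute constant $c_*>0$ with the following property. Let $K\ge2$, $0<\eta\le1/10$ and $0<\varepsilon\le c_*\eta$. There are two regular models satisfying Assumptions 2.1 and 2.2, with $T_{kk}\ge1-\eta$ for all $k$, such that:*

1. *in both models, $X$ is uniform on $[0,1]$ and $\beta_k=-kh$, for the same $h\in(0,1/2]$;*
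2. *every procedure that is $\varepsilon$-accurate for (2) under both models uses*
$$n\ge(c_*\eta/\varepsilon)^{K+1}$$
*observations.*

The proof is in Appendix B. Together with Proposition 2.1, the theorem locates an abrupt change in difficulty. Accuracy $5\eta$ takes polynomially many observations, while accuracy $c_*\eta/2$ can take $2^{K+1}$. The bound applies to every procedure, including one that is told the feature distribution and all the slopes.

**Remark 3.1** (Balanced classes). The class probabilities in this construction are unequal. If the feature density on $[0,1]$ may be non-uniform, the same bound holds with $w_k\ge1/(2K)$ for all $k$. The modification is given in Appendix B.3.

## 4 Empirical likelihood attains the exponential order

### 4.1 Quantitative identifiability

Write $d_*=\min(d,K)$, and let $\|\cdot\|_1$ denote the $L^1$ distance between densities.

**Theorem 4.1** (Stability). *Consider two models satisfying Assumption 2.1 whose classes $P_k$ and $P_k'$ all have log-concave densities on $\mathbb R^d$. Suppose that $M_{ll},M'_{ll}\ge7/8$ for all $l$. For $0<\delta\le1$,*
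$$\max_l\|\widetilde P_l-\widetilde P_l'\|_1\le\delta\quad\Longrightarrow\quad\max_k\|P_k-P_k'\|_1\le Cd_*\,\delta^{c/K}.$$

The proof is in Appendix C. We restrict the models to a line and translate its parameter in the imaginary direction. This multiplies each exponential by a number of modulus one, whatever its slope. The resulting change in $dP_0'/dP_0$ is an approximate eigenvalue of a bounded $K\times K$ matrix that does not depend on the position along the line. Such an eigenvalue can move only by about the $K$th root of the error.

### 4.2 Statistical guarantees

Parametrize the empirical likelihood of Zhang et al. (2026) by the masses $q_i$ that the marginal law of $X$ gives to the observations. Its logarithm is then
$$\sum_i\log q_i+\ell_n(\gamma,\beta,T),\qquad \ell_n=\sum_i\log\{T\pi(X_i)\}_{\widetilde Y_i}.$$
Hence the MELE has $q_i=1/n$ and maximizes $\ell_n$.

Let $\mathbb P_n$ denote the sample average. We impose the constraint
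$$T_{ll}\,\mathbb P_n\pi_l\ge0.89\,\mathbb P_n(T\pi)_l,\qquad l\in[K],\tag{3}$$
which says that the fitted $M_{ll}$ is at least $0.89$. A *constrained MELE* is any parameter satisfying (3) whose $\ell_n$ is within $1$ of the supremum under (3). It gives the estimates
$$\widehat P_k(B)=\mathbb P_n(\widehat\pi_k1_B)/\mathbb P_n\widehat\pi_k,$$
which we plug into (1) as in Lemma A.1.

**Theorem 4.2** (Uniform error control). *Suppose Assumptions 2.1 and 2.2 hold and $X$ has a log-concave density. For $0<\varepsilon\le1$, the plug-in procedure based on a constrained MELE is $\varepsilon$-accurate whenever*
$$n\ge d\,(2d_*/\varepsilon)^{CK}.$$

The proof is in Appendix C.3.

Let $n^*$ be the smallest sample size at which some procedure is $\varepsilon$-accurate for all the models of Theorem 4.2 and all feasible problems (1). The models of Theorem 3.1 belong to this family after independent uniform coordinates are appended. Therefore, for $\varepsilon\le c_*\eta/2$,
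$$(c_*\eta/\varepsilon)^{K+1}\le n^*\le d\,(2d_*/\varepsilon)^{CK}.$$
For fixed $d$ and $\eta$, this gives $\log n^*\asymp K\log(1/\varepsilon)$, uniformly in $K$ and in this range of $\varepsilon$.

## 5 Separated Gaussian classes

Neighboring classes in Theorem 3.1 overlap heavily. The next result shows that excluding such pairs does not give polynomial sample complexity, even in a fully parametric model.

**Theorem 5.1** (Superpolynomial sample size under separation). *Fix $\Delta\ge1$ and $0<\eta\le1/10$. There is $c>0$, depending on $\Delta$ and $\eta$, such that the following holds for all large $K$. In a dimension $d\asymp\log K/\log\log K$, there are two regular models satisfying Assumptions 2.1 and 2.2 such that:*

1. *in each model, the classes are $N(\mu_k,I_d)$ with $\|\mu_k-\mu_l\|_2\ge\Delta$ for $k\ne l$, and $w_k\ge1/(2K)$ and $T_{kk}\ge1-\eta$ for all $k$;*
2. *every procedure that is $(1/K)$-accurate for (2) under both models uses*
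$$n\ge\exp\{c(\log K/\log\log K)^2\}$$
*observations.*

The proof is in Appendix D. It hides a shift of one mean in a small contamination by matching Fourier transforms near the origin, as in lower bounds for estimating a null distribution (Cai and Jin, 2010). We place the contamination on a lattice that is a good packing and whose dual is also a good packing. The theorem is a counterpart, for almost correctly labeled data, of the unlabeled bounds of Regev and Vijayaraghavan (2017) and Qiao et al. (2022).

## 6 Discussion and concluding remarks

Our results are consistent with the fixed-model asymptotics of Zhang et al. (2026). They show that no estimator can turn those asymptotics into a uniform guarantee polynomial in $K$. They also show that, for log-concave features of fixed dimension and a fixed noise level, a constrained version of their estimator already has the best possible exponential order.

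The bounds are worst-case, and the slopes in Theorem 3.1 span an interval whose length grows linearly in $K$. We have not determined the constant in the exponent, or whether the factor $d_*$ in Theorem 4.2 is needed. We prove no matching upper bound for Theorem 5.1. Theorem 4.2 concerns a near-global maximizer of the likelihood and says nothing about the cost of finding one.

# Appendices

Inequalities between vectors or matrices are entrywise, as is $|N|$. The norm $\|\cdot\|$ is the maximum norm for vectors and the induced maximum-row-sum norm for matrices.

## A The plug-in classifier

A *linear classifier* maximizes affine scores over a nonempty subset of the labels, breaking ties by the smallest index. Its decision regions lie in the family $\mathcal C$ of intersections of at most $K$ open or closed halfspaces. This family has VC dimension at most $CK^2d$.

**Lemma A.1.** *Suppose Assumption 2.1 holds and (1) is feasible. From estimates satisfying $|\widehat P_k(B)-P_k(B)|\le\varepsilon$ for all $k$ and all $B\in\mathcal C$, one can construct a $4\varepsilon$-accurate classifier.*

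*Proof.* Choose a feasible $\phi$ whose objective is within $\varepsilon/2$ of the optimum. We claim that some finite mixture of linear classifiers has $k$th risk at most $R_k(\phi)+\varepsilon/2$ for every $k$. Otherwise, separation of convex sets gives a probability vector $a$ such that
$$\sum_ka_kR_k(\psi)\ge\sum_ka_kR_k(\phi)+\varepsilon/2$$
for all linear $\psi$. This is impossible, because the linear rule $\arg\max_ka_k\pi_k/w_k$ minimizes the left side over all classifiers.

Among finite mixtures whose estimated risks are at most $\alpha_k+2\varepsilon$ for $k\in\mathcal S$, minimize the estimated objective to within $\varepsilon$. The mixture just found is a candidate, so the result is $4\varepsilon$-accurate. ∎

*Proof of Proposition 2.1.* By the VC inequality and Assumption 2.2, $CK^Cd/\varepsilon^2$ observations estimate all $\widetilde P_l$ to within $\varepsilon/5$ on $\mathcal C$, with probability at least $2/3$. For (a), multiply the estimates by $M^{-1}$, whose norm is at most $5/4$, and apply Lemma A.1. For (b), take $\varepsilon=\eta$ and use $|\widetilde P_k(B)-P_k(B)|\le\eta$ in Lemma A.1. ∎

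## B Proof of the exponential lower bound

### B.1 Supporting lemmas

The first lemma turns a small signed matrix into two valid noise mechanisms.

**Lemma B.1.** *Let $\omega$ be a positive probability vector and $0<\nu\le1/20$. Let $N$ be a real $K\times K$ matrix with $\mathbf1^\top|N|\le\nu\mathbf1^\top$ and $|N|\omega\le\nu\omega$. There are matrices $G,G'$ with*
$$G=G'(I+N)$$
*such that each $F\in\{G,G'\}$ has positive entries and satisfies*
$$F\ge I,\qquad\mathbf1^\top F\le(1+6\nu)\mathbf1^\top,\qquad F\omega\le(1+6\nu)\omega.$$
*Moreover, $F^{-1}$ has positive diagonal and negative off-diagonal entries.*

*Proof.* Say that a nonnegative matrix $Q$ has size at most $a$ if $\mathbf1^\top Q\le a\mathbf1^\top$ and $Q\omega\le a\omega$. Size is subadditive and submultiplicative.

The matrix $\bar N=|N|+\nu\omega\mathbf1^\top$ has size at most $2\nu$. Put $Q=\sum_{j\ge1}\bar N^j$, so that $Q=\bar N+\bar NQ$, and put
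$$Q'=Q-N+NQ=(\bar N-N)+(\bar N+N)Q.$$
Then $0<Q'\le2Q$, so $Q$ and $Q'$ have size at most $4.5\nu$. Also $(I+N)(I-Q)=I-Q'$. Take $G=(I-Q)^{-1}$ and $G'=(I-Q')^{-1}$. Their Neumann series give the stated bounds. ∎

The second lemma supplies the polynomials of Section 3.1. Using Bernstein polynomials to obtain flatness at a point is familiar from filter design (Rajagopal and Dutta Roy, 1987).

**Lemma B.2.** *For every $m\ge1$, there is a real Laurent polynomial $H(z)=c_0+\sum_{j=1}^mc_j(z^j+z^{-j})$ such that*
$$|c_0|+\sum_{j\ge1}j^2|c_j|\le C,\qquad\sum_{j\ge1}jc_j\ge c,\qquad|H(e^{-s})|\le(2s)^{m+1}\quad(0\le s\le1).$$

*Proof.* Let $f(t)=(t-1/2)_+^3$, and define
$$B(t)=\sum_{i=0}^mf(i/m)\binom mit^i(1-t)^{m-i},\qquad H(z)=-B\Big(\frac{2-z-z^{-1}}4\Big).$$

For $r\le3$, the derivative $B^{(r)}$ on $[0,1]$ is an average of $r$th differences of $f$ with step $1/m$, multiplied by at most $m^r$. It is therefore bounded by $\|f^{(r)}\|_\infty$. Hence $H(e^{i\theta})=-B(\sin^2(\theta/2))$ and its first three derivatives are bounded uniformly in $m$. Parseval's identity gives $c_0^2+\sum_j j^6c_j^2\le C$, and the Cauchy–Schwarz inequality gives the first claim.

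Since $H(1)=0$, we have $H(e^{i\theta})=-2\sum_jc_j(1-\cos j\theta)$. Fejér's identity states that $\int_{-\pi}^{\pi}(1-\cos j\theta)/(1-\cos\theta)\,d\theta=2\pi j$. Jensen's inequality gives $B\ge f$ on $[0,1]$. Thus
$$\sum_jjc_j=\frac1{4\pi}\int_{-\pi}^\pi\frac{B(\sin^2(\theta/2))}{1-\cos\theta}\,d\theta\ge\frac1{8\pi}\int_{-\pi}^\pi f(\sin^2(\theta/2))\,d\theta>0.$$

At $z=e^{-s}$, the argument of $B$ is $-\sinh^2(s/2)$. Only terms with $2i\ge m+1$ occur in $B$, so
$$|H(e^{-s})|\le2^m\cosh^{2m}(s/2)\tanh^{m+1}(s/2)\le(2s)^{m+1}.\qquad∎$$

### B.2 Proof of Theorem 3.1

Let $m=\lfloor K/2\rfloor$ and take $H$ from Lemma B.2. Let $\kappa$ be a sufficiently small absolute multiple of $\eta$. Let $0<h\le h_0$, where $h_0\le1/2$ is a sufficiently small absolute constant. We choose $h$ in Step 4. For $x\in[0,1]$, put
$$z=e^{-hx},\qquad u(x)=(1,z,\dots,z^{K-1})^\top,\qquad W(x)=1+\kappa\sum_{j=1}^mc_jz^j.$$
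Since $|\sum_jjc_j(1-z^j)|\le h\sum_jj^2|c_j|\le Ch$, Lemma B.2 gives
$$|W-1|\le1/4,\qquad c\kappa h\le-W'\le C\kappa h\le h/2.\tag{4}$$

**Step 1: Imitating multiplication by $W$.** Define
$$N_{k,k+j}=\kappa c_j\quad(k<m,\ 1\le j\le m),\qquad N_{k,k-j}=-\kappa c_j\quad(k\ge m,\ 0\le j\le m),$$
and let all other entries be zero. These indices all lie in $[K]$. The $k$th entry of $(I+N)u$ is $Wu_k$ for $k<m$, and it is $\{W-\kappa H(z)\}u_k$ for $k\ge m$. Therefore
$$(1-\zeta)Wu\le(I+N)u\le(1+\zeta)Wu,\qquad\zeta:=2\kappa(2h)^{m+1}\le8\kappa h^2.\tag{5}$$

**Step 2: Constructing the models.** Let
$$g(x)=\frac1{\mathbf1^\top u(x)}=\frac{1-e^{-hx}}{1-e^{-Khx}},\qquad\omega_k=\int_0^1u_kg\,dx.$$
The probability vector $\omega$ is decreasing in $k$, and
$$\omega_k\ge K^{-1}\int_0^1e^{-Khx}dx\ge1/(2K^2).$$

The function $g$ is increasing. Its numerator is concave and its denominator is increasing, so $g(ax)\ge ag(x)$ for $0<a\le1$. For $1\le l\le k$, restrict the integral defining $\omega_k$ to $[0,l/k]$ and rescale. This gives $\omega_k\ge(l/k)^2\omega_l$. Together with $\omega_0\le e^h\omega_1$, it yields
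$$\omega_{k-j}\le4j^2\omega_k\qquad(1\le j\le k).$$
Lemma B.2 now gives $|N|\omega\le C\kappa\omega$ and $\mathbf1^\top|N|\le C\kappa\mathbf1^\top$. By the choice of $\kappa$, Lemma B.1 applies with $\nu=\eta/12$.

Let $s=G^\top\mathbf1$, so that $1\le s_k\le1+6\nu$. In the first model, $X$ is uniform and
$$\pi_k=\frac{s_ku_k}{s^\top u},\qquad T_{lk}=\frac{G_{lk}}{s_k},\qquad\text{so that}\qquad\widetilde\pi=\frac{Gu}{\mathbf1^\top Gu}.$$
Define the second model in the same way from $G'$, and mark its quantities with primes.

We have $\mathbb P(\widetilde Y=l,Y=k)=G_{lk}w_k/s_k$ and $\omega_k/(1+6\nu)\le w_k/s_k\le\omega_k$. Hence
$$T_{ll}\ge\frac1{1+6\nu}\ge1-\eta,\qquad M_{ll}\ge\frac1{(1+6\nu)^2}\ge1-\eta,\qquad\widetilde w_l\ge\frac{\omega_l}2\ge\frac1{4K^2}.$$
The matrix $M$ is a positive row and column rescaling of $G$, so its inverse has the required signs. The same statements hold for the second model. Both models therefore have all the listed properties.

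**Step 3: Comparing the models.** Apply the nonnegative matrix $G'$ to (5) and use $G=G'(I+N)$. This gives
$$(1-\zeta)WG'u\le Gu\le(1+\zeta)WG'u.\tag{6}$$
Thus $|\widetilde\pi_l/\widetilde\pi_l'-1|\le3\zeta$. The $\chi^2$ divergence between the laws of one observation, and hence their Kullback–Leibler divergence, is at most $9\zeta^2$.

The ratio $dP_0'/dP_0$ is proportional to $\mathbf1^\top Gu/\mathbf1^\top G'u$. Let $P^W$ be the probability measure proportional to $W\,dP_0$. By (6), the expectations of any $[0,1]$-valued function under $P_0'$ and $P^W$ differ by at most $3\zeta$.

**Step 4: No classifier is accurate in both models.** Define $x_\alpha$ by $P_0[0,x_\alpha]=\alpha$. The ratio $dP_1/dP_0\propto e^{-hx}$ is decreasing. By the Neyman–Pearson lemma, the optimal value of (2) in the first model is $1-P_1[0,x_\alpha]$.

Since $xg(1)\le g(x)\le g(1)$, the density of $P_0$ is at most $3$. The conditional means of $X$ on the two sides of $x_\alpha$ therefore differ by at least $(1-\alpha)/6$. Writing $\mathbb E_0$ for expectation under $P_0$, (4) gives
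$$P^W[0,x_\alpha]-\alpha=\alpha(1-\alpha)\frac{\mathbb E_0(W\mid X\le x_\alpha)-\mathbb E_0(W\mid X>x_\alpha)}{\mathbb E_0W}\ge b\kappa h$$
for an absolute constant $b>0$. Take $h_0$ small enough that $3\zeta\le b\kappa h/2$, and set
$$h=12\varepsilon/(b\kappa).$$
This is at most $h_0$ when $c_*$ is small enough.

Suppose that $\phi$ is $\varepsilon$-accurate in the second model, and let $\psi(x)$ be its probability of predicting label $1$. Then
$$\int\psi\,dP^W\le\alpha+\varepsilon+3\zeta\le P^W[0,x_\alpha]-5\varepsilon.$$
Define $x'<x_\alpha$ by $P^W(x',x_\alpha]=5\varepsilon$. By (4), the ratio $dP_1/dP^W\propto e^{-hx}/W$ is decreasing, and it is at least $e^{-h}/2\ge1/4$. The Neyman–Pearson lemma gives
$$\int\psi\,dP_1\le P_1[0,x']\le P_1[0,x_\alpha]-5\varepsilon/4.$$
Thus $\phi$ is not $\varepsilon$-accurate in the first model.

A procedure that is accurate under both models therefore forces the two laws of the sample to have total variation distance at least $1/3$. Pinsker's inequality and Step 3 give
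$$n\ge\frac2{81\zeta^2}\ge(2h)^{-2m-2}\ge(c_*\eta/\varepsilon)^{K+1},$$
since $\kappa$ is small and $2m+2\ge K+1$. ∎

### B.3 Balanced classes

Put $a_k=\int_0^1u_k\,dx$. Then $1\le(1+kh)a_k\le2$, so $a_{k+j}\le a_k$ and $a_{k-j}\le4ja_k$ for $j\ge1$.

Replace $u_k$ by $u_k/a_k$ and $N_{kl}$ by $N_{kl}a_l/a_k$. Give $X$ the density $K^{-1}\sum_ku_k/a_k$. Relation (5) is unchanged, and Lemma B.1 applies with $\omega_k=1/K$. The resulting models have $w_k\ge1/(2K)$, and the density of $P_0$ is at most $1+6\nu$. Steps 3 and 4 apply without change.

## C Proof of the upper bound

### C.1 Stability along a segment

We use three classical facts.

**(F1)** Suppose $f$ is analytic near the disc $|t-x|\le\ell$, with $x$ real, and $|f|\le L$ on the disc, with $L\ge1$. If $\ell^{-1}\int_{x-\ell}^{x+\ell}|f|\le\xi\le1$, then $|f|\le4L\xi^c$ on $|t-x|\le\ell/2$.

To see this, apply the two-constants theorem (Ransford, 1995, Section 4.3) to $\ell^{-1}\int_x^tf$ on each half-disc. It bounds this function by $L\xi^c$ on $|t-x|\le3\ell/4$. Then use Cauchy's estimate.

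**(F2)** (Turán's lemma; see Nazarov, 1994.) If $f(y)=\sum_{j=1}^ma_je^{ib_jy}$ with real $b_j$, and $J\subset J'$ are intervals, then
$$\sup_{J'}|f|\le(C|J'|/|J|)^{m}\sup_J|f|.$$

**(F3)** (Pólya.) If a monic polynomial of degree $K$ has modulus at most $\xi^K$ on a connected set in $\mathbb C$, that set has diameter at most $4\xi$.

Indeed, project the set and the roots onto any line. This does not increase distances to the roots. By Chebyshev's theorem, a monic polynomial of degree $K$ has maximum modulus at least $(L/4)^K$ on an interval of length $L$.

**Lemma C.1.** *There is an absolute constant $C_0$ with the following property. Let $\Lambda\ge30$ and $\tau=1/\Lambda$. Let $u_k(t)=e^{a_k+b_kt}$ and $v_k(t)=e^{a_k'+b_k't}$, $k\in[K]$, have real coefficients, with $u_0=v_0=1$. For a real matrix $A$ with $\|A-I\|\le1/3$, put*
$$r=(Au)_0,\qquad D=\sum_j|(A-I)_{0j}|\,u_j.$$
*Suppose that:*

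1. *$\|u(t)\|\le\Lambda^K$ and $D(t)\le\Lambda-1$ for $t\in\{0,1\}$;*
2. *$D(1-\tau)\le1/2$;*
3. *$\int_0^1\|Au-qv\|\,dt\le\delta_0:=\Lambda^{-C_0K}$ for some real measurable function $q$.*

*Then $|r(\tau)-r(1-\tau)|\le1/\Lambda$.*

*Proof.* The constants $c,C$ below do not depend on $C_0$, which we take sufficiently large. For complex $t$, we have $|r(t)-1|\le D(\operatorname{Re}t)$. By convexity, $\|u\|\le\Lambda^K$ and $|r|\le\Lambda$ on the strip $0\le\operatorname{Re}t\le1$.

Let $t_1=1-\tau$, so that $1/2\le r(t_1)\le3/2$. Let $t_0\ge\tau$ be the smallest number such that $r\ge1/4$ on $[t_0,t_1]$.

**Step 1: Leaving the real axis.** Cauchy's estimate gives $|r'|\le2\Lambda^2$ on $[\tau/2,1-\tau/2]$. With $\ell=1/(32\Lambda^2)$, we thus have $r\ge1/8$ on $[t_0-2\ell,t_1+2\ell]$.

Each of the intervals $[t_0-2\ell,t_0-\ell]$ and $[t_1+\ell,t_1+2\ell]$ contains a point where $\|Au-qv\|\le\delta_0/\ell\le1/16$. At such a point, the zeroth coordinate gives $q\ge1/16$, and hence $\|v\|\le32\Lambda^K$. Each $v_k$ is monotone, so this bound holds throughout $J=[t_0-\ell,t_1+\ell]$.

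Consider the entire vector function $e=Au-rv$. On the real line, $e=(Au-qv)-(r-q)v$. Therefore $\int_J\|e\|\le33\Lambda^K\delta_0$, and $\|e\|\le\Lambda^{CK}$ on the vertical strip over $J$.

Fix $x\in[t_0,t_1]$. By (F1), $\|e(x+iy)\|\le\Lambda^{CK}\delta_0^c$ for $|y|\le\ell/2$. As a function of $y$, each coordinate is a sum of at most $2K$ exponentials with purely imaginary exponents. Hence (F2) gives
$$\|e(x+iy)\|\le\Lambda^{CK}\delta_0^c\qquad(t_0\le x\le t_1,\ |y|\le\Lambda^3).\tag{7}$$

**Step 2: An approximate eigenvalue.** Fix a real $y$ with $|y|\le\Lambda^3$. Put
$$E=\operatorname{diag}(e^{ib_ky}),\qquad E'=\operatorname{diag}(e^{ib_k'y}),\qquad B=(E')^{-1}AEA^{-1}.$$
Then $\|B\|\le2$, and $B$ does not depend on $x$. Since $u(x+iy)=Eu(x)$ and $v(x+iy)=E'v(x)$,
$$r(x)Bv(x)=r(x+iy)v(x)+(E')^{-1}e(x+iy)-Be(x).$$
For $x\in[t_0,t_1]$, let $\lambda(x)=r(x+iy)/r(x)$, so that $|\lambda(x)|\le4\Lambda$. By (7),
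$$\|\{B-\lambda(x)I\}v(x)\|\le\Lambda^{CK}\delta_0^c.$$

Let $\chi$ be the characteristic polynomial of $B$. Its roots $\lambda_1,\dots,\lambda_K$ have modulus at most $2$. The Cayley–Hamilton theorem and telescoping give
$$\chi(\lambda)I=\sum_{j=1}^K\Big\{\prod_{k<j}(\lambda-\lambda_k)\prod_{k>j}(B-\lambda_kI)\Big\}(\lambda I-B).$$
Apply this to $v(x)$, whose norm is at least $v_0=1$. We obtain $|\chi(\lambda(x))|\le\Lambda^{CK}\delta_0^c$ on $[t_0,t_1]$. The image of this interval under $\lambda$ is connected, so (F3) yields
$$\left|\frac{r(t_0+iy)}{r(t_0)}-\frac{r(t_1+iy)}{r(t_1)}\right|\le\Lambda^C\delta_0^{c/K}\le\Lambda^{-2}.\tag{8}$$

**Step 3: Averaging vertically.** Let $\bar r(x)$ be the average of $r(x+iy)$ over $|y|\le\Lambda^3$. Cauchy's theorem on a rectangle gives $|\bar r(t_0)-\bar r(t_1)|\le\Lambda^{-2}$. Condition 2 gives $|\bar r(t_1)|\ge1/2$.

Averaging (8) and using $r(t_0)\ge1/4$, we find
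$$|1/r(t_0)-1/r(t_1)|\le10\Lambda^{-2}.$$
Thus $r(t_0)\le2$ and $|r(t_0)-r(t_1)|\le30\Lambda^{-2}\le1/\Lambda$. In particular $r(t_0)>1/4$, so the minimality of $t_0$ forces $t_0=\tau$. ∎

### C.2 Proof of Theorem 4.1

Any class can serve as the reference, so it suffices to treat $k=0$. Let $u_k=dP_k/dP_0$ and $v_k=dP_k'/dP_0'$, viewed as exponentials of affine functions on all of $\mathbb R^d$.

Put $A=(M')^{-1}M$. Since $\|(M')^{-1}\|\le4/3$ and $\|M-M'\|\le1/4$,
$$\|A-I\|\le1/3,\qquad\Big\|\sum_jA_{kj}P_j-P_k'\Big\|_1\le2\delta\quad(k\in[K]).\tag{9}$$
Define $r$ and $D$ on $\mathbb R^d$ by the formulas of Lemma C.1. Then $\mathbb E_0u_k=1$ and $\mathbb E_0D\le1/3$.

Set $\Lambda=\delta^{-1/((C_0+3)K)}$ and $\tau=1/\Lambda$. We may assume that $\Lambda/d_*$ exceeds a large absolute constant, because otherwise the conclusion is trivial.

**Step 1: A random segment.** Project both models onto a subspace of dimension $m\in[1,2d_*]$ that contains the slopes of all $u_k$ and $v_k$. This preserves the density ratios, log-concavity and (9).

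Let $p$ be the projected density of $P_0$. On $\{p>0\}$, let $q$ be the ratio of the projected density of $P_0'$ to $p$. By (9), $\mathbb E_0\|Au-qv\|\le2K\delta$.

Draw $X,X'$ independently from $p$, and put $X_t=(1-t)X+tX'$. For $0<t<1$, log-concavity and Hölder's inequality bound the density of $X_t$ at $x$ by
$$\begin{aligned}\int p(x-ty)\,p(x+(1-t)y)\,dy&\le p(x)\int p(x-ty)^t\,p(x+(1-t)y)^{1-t}\,dy\\&\le p(x)\,t^{-tm}(1-t)^{-(1-t)m}\le2^mp(x).\end{aligned}$$
Consequently,
$$\mathbb E\int_0^1\|Au-qv\|(X_t)\,dt\le2K4^K\delta.$$
By Markov's inequality, conditions 1 and 3 of Lemma C.1 hold along this segment with probability at least $1-C/\Lambda$. Hence $(X_\tau,X_{1-\tau})$ lies in
$$\mathcal E=\{(x,x'):D(x')\le1/2,\ |r(x)-r(x')|>1/\Lambda\}$$
with probability at most $C/\Lambda$.

**Step 2: Returning to independent points.** The map $(X,X')\mapsto(X_\tau,X_{1-\tau})$ has determinant $(1-2\tau)^m$. Log-concavity gives $p(X)p(X')\le p(X_\tau)p(X_{1-\tau})$. The density of $(X_\tau,X_{1-\tau})$ is therefore at most $(1-2\tau)^{-m}p\otimes p$.

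Applying this to the complement of $\mathcal E$ gives
$$\mathbb P\{(X,X')\in\mathcal E\}\le Cd_*/\Lambda.$$
Since $\mathbb P\{D(X')\le1/2\}\ge1/3$, we can fix a point $x'$ with $D(x')\le1/2$ such that $a=r(x')\in[1/2,3/2]$ satisfies
$$P_0(|r-a|>1/\Lambda)\le Cd_*/\Lambda.$$

**Step 3: Identifying the constant.** Return to $\mathbb R^d$, and let $p_0,p_0'$ be the densities of $P_0,P_0'$. By (9), $\int|p_0'-rp_0|\le2\delta$. Thus, with $\xi=Cd_*/\Lambda$,
$$P_0(|p_0'/p_0-a|\le\xi)\ge1-\xi.$$
Exchanging the two models gives $a'\in[1/2,3/2]$ with
$$P_0'(|p_0/p_0'-a'|\le\xi)\ge1-\xi.$$

Both densities integrate to one, so $a,a'\le1+C\xi$. By (9), $\|P_0-P_0'\|_1\le1/3+2\delta$, so the two displayed events intersect. At a common point we obtain $aa'\ge1-C\xi$. Hence $|a-1|\le C\xi$, and so $\int\min(p_0,p_0')\ge1-C\xi$. This proves the theorem. ∎

### C.3 Proof of Theorem 4.2

Put $\delta=(\varepsilon/2d_*)^{C_1K}$ for a sufficiently large absolute constant $C_1$. We show that $n\ge d(K/\delta)^C$ suffices. This has the required form.

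**Step 1: Entropy.** Write $\pi_k=1/\sum_je^{\ell_{jk}}$, where each $\ell_{jk}$ is affine and $\ell_{kk}=0$. For $0<s<1$, clipping every $\ell_{jk}$ to $[-\log(K/s),\log(K/s)]$ changes $\pi_k$ by at most $2s$. Moreover, $\pi_k$ is $1$-Lipschitz in these arguments for the maximum norm.

Clipped affine functions form a VC-subgraph class of index $O(d)$. Therefore the classes of functions $(T\pi)_l$ and $\pi_k1_B$, with $B\in\mathcal C$, have uniform $L^2$ entropy at most $K^Cd\log(2/s)$ at radius $s$. Their expected uniform deviations are at most $K^C\sqrt{d/n}$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

With probability at least $5/6$, all these deviations are thus at most $\delta$. On this event, the true parameter satisfies (3).

**Step 2: Fitting the noisy posterior.** Let $p^*$ and $p$ be the true and a candidate value of $\widetilde\pi_{\widetilde Y}(X)$, and put
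$$g_p=\log\frac{p+p^*}{2p^*}.$$
On the event of Step 1, concavity of the logarithm gives $\mathbb P_ng_{\widehat p}\ge-1/n$ for the constrained MELE.

Where $p^*\ge s$, the function $g_p$ is bounded by $2/s$ and is $(1/s)$-Lipschitz in $p$. Where $p^*<s$, we have $|g_p|\le\log(2/p^*)$, and
$$\mathbb E\{\log(2/p^*);\,p^*<s\}\le K\sup_{t\le s}t\log(2/t)\le CK\sqrt s.$$
Hence
$$\mathbb E\sup_p|\mathbb P_ng_p-\mathbb Eg_p|\le K^Cs^{-1}\sqrt{d/n}+CK\sqrt s.$$
Choose $s=c\delta^4/K^2$. With probability at least $5/6$, the supremum is then at most $\delta^2/16$.

Let $\widetilde\pi'$ be the fitted noisy posterior. Pinsker's inequality gives $-\mathbb Eg_{\widehat p}\ge\frac18\mathbb E\|\widetilde\pi'(X)-\widetilde\pi(X)\|_1^2$. Thus, with probability at least $2/3$, the event of Step 1 holds and
$$\mathbb E\|\widetilde\pi'(X)-\widetilde\pi(X)\|_1\le\delta.\tag{10}$$

**Step 3: Recovering the classes.** Form a second model from the fitted parameters and the true marginal law of $X$. Every coordinate of a softmax of affine functions is log-concave, so the classes of both models have log-concave densities.

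By (10) and Assumption 2.2, $|\widetilde w_l'-\widetilde w_l|\le\delta$ and $\|\widetilde P_l'-\widetilde P_l\|_1\le8K^2\delta$. Step 1 and (3) give $M_{ll}'\ge7/8$, and hence $w_l'\ge c/K^2$. Theorem 4.1 now yields
$$\max_k\|P_k'-P_k\|_1\le Cd_*(8K^2\delta)^{c/K}\le\varepsilon/8.$$
Step 1 also gives $|\widehat P_k(B)-P_k'(B)|\le CK^2\delta\le\varepsilon/8$ for all $B\in\mathcal C$. Lemma A.1 completes the proof. ∎

## D Proof of Theorem 5.1

In this appendix, constants may depend on $\Delta$ and $\eta$, and $|\cdot|$ is the Euclidean norm on $\mathbb R^d$. Let $d$ be the largest integer with $d^{6d}\le K$. Let $\varphi$ be the $N(0,I_d)$ density.

**Step 1: The lattice.** The Conway–Thompson theorem gives, for every large $d$, a self-dual lattice in $\mathbb R^d$ with minimum distance at least $c\sqrt d$ (Milnor and Husemoller, 1973, Chapter II, Theorem 9.5). Rescale it to a lattice $\Gamma$ with minimum distance exactly $\Delta+1$.

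For large $d$, its covolume $V$ is at most $1$. Its reciprocal lattice
$$\Gamma^*=\{\xi:\xi^\top v\in2\pi\mathbb Z\text{ for all }v\in\Gamma\}$$
has minimum distance at least $\Omega:=bd$, for some constant $b\in(0,1]$. By comparing volumes, a ball of radius $r$ contains at most $(1+r)^d$ points of $\Gamma$.

Let $v_1$ be a shortest nonzero vector of $\Gamma$. Let $\theta$ point in the direction of $v_1$ and have length $C_1/K$, with $C_1$ chosen in Step 3.

**Step 2: Imitating a shift of the mean.** Let $\chi$ be the indicator of $\{|\xi|\le\Omega/2\}$ convolved with $d^2$ copies of the uniform law on $[-\sigma,\sigma]^d$, where $\sigma=\Omega/(4d^{5/2})$. Then $\chi=1$ for $|\xi|\le\Omega/4$, and $\chi=0$ for $|\xi|\ge3\Omega/4$. Its inverse Fourier transform $\psi$ is real and satisfies
$$|\nabla\psi|\le\Omega^{d+1},\qquad|\psi(v)|\le\Omega^d\prod_{i=1}^d\left|\frac{\sin\sigma v_i}{\sigma v_i}\right|^{d^2}\le\Omega^d\Big(\frac{b|v|}{4d^2}\Big)^{-d^2}.$$

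Put $a_v=V\{\psi(v-\theta)-\psi(v)\}$. Poisson summation gives
$$\sum_{v\in\Gamma}a_ve^{i\xi^\top v}=e^{i\xi^\top\theta}-1\qquad(|\xi|\le\Omega/4),$$
because only the origin of $\Gamma^*$ contributes.

Let $\Gamma_0=\{v\in\Gamma:|v|\le d^3\}$, which has at most $K$ points. For large $d$,
$$\sum_{v\in\Gamma_0}|a_v|\le(1+d^3)^d\,\Omega^{d+1}|\theta|\le C_1d^{-d}\le\frac\eta{12}.$$
Summing over dyadic shells gives
$$\sum_{v\notin\Gamma_0}|a_v|\le2\Omega^d\sum_{j\ge0}(2^{j+2}d^3)^d\,(2^jbd/8)^{-d^2}\le e^{-d^2}.$$

Consider
$$e(x)=\varphi(x-\theta)-\varphi(x)-\sum_{v\in\Gamma_0}a_v\varphi(x-v).$$
Its Fourier transform has modulus at most $e^{-|\xi|^2/2}\{e^{-d^2}+3\cdot1_{\{|\xi|>\Omega/4\}}\}$. Fourier inversion gives $\|e\|_\infty\le e^{-cd^2}$.

The ball of radius $2d^3$ has volume at most $(4d^3)^d$. The integral of $|e|$ outside this ball is at most $3\,\mathbb P\{|N(0,I_d)|>d^3\}$. Hence $\|e\|_1\le e^{-cd^2}$, after decreasing $c$.

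**Step 3: The two models.** Choose distinct means $\mu_0,\dots,\mu_{K-1}\in\Gamma$ that include $\Gamma_0$, with $\mu_0=0$ and $\mu_1=v_1$. Let $p_k=\varphi(\cdot-\mu_k)$. Let $p_0'=\varphi(\cdot-\theta)$, and let $p_k'=p_k$ for $k\ge1$. In both families, the means are at least $\Delta$ apart.

Put $N_{0k}=a_{\mu_k}$ when $\mu_k\in\Gamma_0$, and let all other entries of $N$ be zero. Apply Lemma B.1 with $\omega_k=1/K$ and $\nu=\eta/12$. Give $(X,Y,\widetilde Y)$ a density at $(x,k,l)$ proportional to $G_{lk}p_k(x)$ in the first model, and to $G_{lk}'p_k'(x)$ in the second. The lemma gives regularity, $M_{kk},T_{kk}\ge1-\eta$, and $w_k,\widetilde w_k\ge1/(2K)$.

The vector $G'p'-Gp$ is $e$ times the zeroth column of $G'$. The laws of one observation therefore differ by at most $4\|e\|_1$ in $L^1$.

Let $\varepsilon=1/K$. Let $\Phi$ be the standard normal distribution function and $z_\alpha$ its upper $\alpha$-quantile. The optimal value of (2) in the first model is $\Phi(z_\alpha-\Delta-1)$. Class $1$ is the same in both models. By the Neyman–Pearson lemma, a classifier with $R_0\le\alpha+\varepsilon$ in the second model has
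$$R_1\ge\Phi(z_{\alpha+\varepsilon}-\Delta-1+C_1\varepsilon)>\Phi(z_\alpha-\Delta-1)+\varepsilon,$$
provided that $C_1$ is a large enough constant and $K$ is large.

Thus no classifier is $\varepsilon$-accurate in both models. A procedure that is accurate under both must therefore have $4n\|e\|_1\ge1/3$, and so $n\ge e^{cd^2}$. Since $d\asymp\log K/\log\log K$, the theorem follows. ∎
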